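# Sharp Thresholds for Robust PCA in a Doubly Sparse Deformed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when principal component pursuit (PCP) separates signal from noise in the doubly sparse spiked Wigner model at the critical scale $np\asymp\sqrt{nq}$. The spikes have positive strengths and density $p$, and the noise is symmetric with density $q$. Let the number of spikes be proportional to $n$, and let $q$ be fixed or tend to zero with $nq\to\infty$. For every centered sub-Gaussian spike prior, we give a necessary and sufficient condition for PCP with a positive ridge term, however small, to have vanishing relative mean-square error. The condition remains necessary without the ridge term. For fixed $q$ it couples a classical Poisson process, which governs the entries of the signal, to a free Poisson process, which governs its spectrum. For Rademacher spikes and $q\to0$ the boundary has a closed form. For a fixed number of Rademacher spikes and $(\log n)^2/n\ll q\ll1/\log n$, optimally tuned PCP without a ridge term has a sharp threshold for exact recovery at $np=\frac{3\pi}{8}\sqrt{nq}$.

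## 1 Introduction

### 1.1 Overview

**Sparse Spikes in Sparse Noise.** Dumitriu, Flynn and Wang [DFW26a] study the matrix

$$X=L+S,\qquad L=\frac1{np}V\Theta V^T,\qquad S=\frac1{\sqrt{nq}}W\odot A. \tag{1}$$

The $r$ columns of $V$ have density $p$, and the Wigner noise has density $q$. For fixed $r$, $np\to\infty$ and $nq\gg\log n$, they show that the top eigenpairs undergo the transition of Baik, Ben Arous and Péché. Its location depends on neither $p$ nor $q$, and above it the eigenvectors recover the spikes only in part.

**Robust PCA.** Sparse noise leaves many entries untouched, so one may ask for $L$ itself. This is robust PCA, one of the motivations given in [DFW26a]. Its standard method is PCP [CLMW11, CSPW11], which minimizes the nuclear norm of one summand plus a multiple of the $\ell_1$ norm of the other. The classical guarantees assume that the low-rank summand is far from sparse. In model (1) that assumption is exactly what is in doubt.

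> *How sparse can the spikes be before the convex program mistakes them for noise?*

**Informal Result.** Assume positive spike strengths, symmetric noise, and $np/\sqrt{nq}\to\beta\in(0,\infty)$.

- Let $r/n\to\rho\in(0,1)$, with $q\in(0,1)$ fixed or $1/n\ll q\ll1$. PCP with a positive ridge term recovers $L$ in mean square if and only if a variational condition holds (Theorem 5).
- For Rademacher spikes, $\rho<1/2$ and $1/n\ll q\ll 1$, some tuning satisfies this condition if and only if $\beta>\beta_*(\rho)$, an explicit constant (Corollary 6).
- For a fixed number of Rademacher spikes and $(\log n)^2/n\ll q\ll1/\log n$, suitably tuned PCP without a ridge term recovers $L$ exactly if $\beta>3\pi/8$. No tuning does so if $\beta<3\pi/8$ (Theorem 7).

Growing rank and noise below the density $\log n/n$ are the two extensions of the spectral theory proposed in [DFW26a]. The first two statements treat both regimes at once for the convex program. At proportional rank we do not prove success without the ridge term.

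**A Non-Gaussian Threshold.** When $q$ is fixed and $r\asymp n$, a pair of coordinates lies in a bounded number of spikes. An entry of $L$ is then compound Poisson, while the spectrum of $VV^T/np$ is free Poisson. The $\ell_1$ norm sees the first structure and the nuclear norm sees the second.

Our proof places both in one Hilbert space, spanned by series-parallel diagrams. This space is at once a classical $L^2$ space and a free Fock space. Its orthogonal decomposition reduces the existence of a dual certificate to a short separation argument.

### 1.2 Literature Review

**Doubly Sparse Models.** The companion paper [DFW26b] recovers a single spike by thresholding and by searching for repeated entries. It does not address PCP at proportional rank. Our thresholds concern the convex program and are not information-theoretic limits.

**Guarantees for PCP.** The theorem of [CLMW11] assumes incoherence and rank $O(n/\log^2n)$. At fixed rank, the deterministic guarantees of [CSPW11, HKZ11] allow at most order $np$ errors per row. Theorem 7 shows that for random errors the true limit is $(8np/3\pi)^2$. Chen [Che15] used planted cliques to explain why the scale $\sqrt n$ should be a barrier when a constant fraction of entries is corrupted. Ridge-regularized PCP is studied in [ZCCZ12].

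Sharp transitions are known when one summand is first subjected to a Haar rotation of $\mathbb R^{n\times n}$ [MT14, ALMT14]. Such thresholds cannot depend on $p$, and ours do.

**Random Matrix Theory Tools.** Our diagrams are graph matrices in the sense of [AMP16], whose counting of first and last occurrences we adapt. Gaussian limits for diagram expansions appear in [JP24]. The closest earlier method is that of Potechin and Xu [PX26]. They combine graph matrices with free independence to find the Lovász number of $G(n,1/2)$; see also [CPTX26]. They construct their certificate by iteration. We obtain ours by separation, and we must handle the Poisson component created by sparse spikes.

### 1.3 Notation

The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a random matrix, $\|M\|_{(n)}^2=n^{-1}\mathbb E\|M\|_F^2$. The support function of a set is $\Psi_{\mathcal C}(Z)=\sup_{Y\in\mathcal C}\langle Y,Z\rangle$.

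The variable $\sigma$ has the semicircle law on $[-2,2]$. Hilbert spaces and operator algebras are real. "W.h.p." means with probability tending to one. Throughout, $k=np$ and $d=nq$.

## 2 Model Setup

### 2.1 The Spikes

**Assumption 1.** The $n\times r$ matrix $V$ has entries $V_{ia}=b_{ia}\tilde v_{ia}$. The $b_{ia}\sim\mathrm{Ber}(p)$ and $\tilde v_{ia}\sim\mu$ are all independent. The prior $\mu$ is centered and sub-Gaussian, with variance one. The matrix $\Theta$ is diagonal and deterministic, with entries in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$.

### 2.2 The Noise

**Assumption 2.** The matrix $\omega=W\odot A$ is symmetric, has zero diagonal, and is independent of $V$. Above the diagonal, the $A_{ij}\sim\mathrm{Ber}(q)$ and the $W_{ij}$ are all independent. The $W_{ij}$ have a common symmetric sub-Gaussian law, with variance one and no atom at zero.

We write $\Omega$ for the support of $\omega$.

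### 2.3 The Model

We observe $X$ in (1). Fix $\ell>0$ and $\gamma\ge0$, and put $\lambda=\ell/\sqrt d$. Let $\hat L$ be any minimizer, over symmetric matrices, of

$$\Phi(M)=\|M\|_*+\lambda\|X-M\|_1+\frac\gamma2\|X-M\|_F^2. \tag{2}$$

Ordinary PCP is the case $\gamma=0$.

### 2.4 The Tasks

**Definition 1.** The program *recovers $L$ exactly* if w.h.p. $L$ is its unique minimizer. When $r\asymp n$, so that $\|L\|_{(n)}\asymp1$, it *recovers $L$ in mean square* if $\|\hat L-L\|_{(n)}\to0$.

## 3 Main Results

**Assumption 3.** We have $r/n\to\rho\in(0,1)$ and $k/\sqrt d\to\beta\in(0,\infty)$. In addition, one of the following holds.

- **(F)** The density $q\in(0,1)$ is fixed.
- **(V)** The density $q$ tends to zero, and $d\to\infty$.

Let $\mathcal L=L^2(\mu\otimes\mu)$. We view its elements as kernels of operators on $L^2(\mu)$, with composition $\circ$ and transpose $\phi^T$. Put

$$\phi_0(x,y)=xy,\qquad \ell_\gamma=\big(\mathbb E(\ell+\gamma|W_{12}|)^2\big)^{1/2}.$$

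**Definition 2 (Spectral Profiles).** Let $(\mathcal A,\tau)$ be the tracial von Neumann algebra generated by a standard semicircular element $s$ and a free Poisson field $(\eta(\phi))_{\phi\in\mathcal L}$ that is free from $s$. The field is linear and centered, with $\eta(\phi)^*=\eta(\phi^T)$. Its free cumulants of order $m\ge2$ are $\rho\operatorname{Tr}(\phi_1\circ\cdots\circ\phi_m)$. In particular $\rho+\eta(\phi_0)$ has the Marchenko–Pastur law of rate $\rho$. Let $\mathsf P$ be its support projection.

A *spectral profile* is a self-adjoint $G\in\mathcal A$ with

$$\|G\|\le1,\qquad G\mathsf P=\mathsf P,\qquad \tau(G)=0.$$

Its *kernel* is the $\phi$ for which $\eta(\phi)$ is the orthogonal projection of $G$ onto $\eta(\mathcal L)$.

**Definition 3 (Entry Profiles).** In case (F), put $\nu=\rho\beta^2q$. Take three independent objects: a standard Gaussian $g$, a copy $\omega$ of $\omega_{12}$, and a Poisson process $\Pi$ with intensity $\nu\,\mu\otimes\mu$. Set

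$$\xi(\phi)=\sqrt{\rho/\nu}\int\phi\,d(\Pi-\nu\,\mu\otimes\mu),$$

$$\mathcal I(0)=\Big[-\frac{\ell}{\sqrt q},\frac{\ell}{\sqrt q}\Big],\qquad \mathcal I(w)=\Big\{\frac{\ell\operatorname{sgn}w+\gamma w}{\sqrt q}\Big\}\quad(w\ne0).$$

An *entry profile* is a centered function $F$ of $(g,\Pi,\omega)$ with $F\in\mathcal I(\omega)$ almost surely. Its *kernel* is the $\phi$ for which $\xi(\phi)$ is the orthogonal projection of $F$ onto $\xi(\mathcal L)$.

**Definition 4 (Admissibility).** In case (F), the parameters are *admissible* if some entry profile $F$ and spectral profile $G$ have the same kernel $\phi$ and satisfy

$$\max\{\mathbb EF^2,\ \tau(G^2)\}\le\rho\|\phi\|_{L^2}^2+(\mathbb E\,gF)^2+\tau(sG)^2. \tag{3}$$

In case (V), they are *admissible* if some spectral profile $G$, with kernel $\phi$, satisfies

$$\|\phi\|_{L^\infty}\le\ell\beta,\qquad \tau(sG)\ge\ell_\gamma. \tag{4}$$

**Theorem 5 (Proportional Rank).** Under Assumptions 1–3:

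(a) If the parameters are admissible, then $n^{-1}\mathbb E\operatorname{dist}(0,\partial\Phi(L))^2\to0$. If also $\gamma>0$, the program recovers $L$ in mean square.

(b) If they are not admissible, there is $c>0$ such that w.h.p. every minimizer satisfies $\|\hat L-L\|_F^2\ge cn$. This holds for every $\gamma\ge0$.

For the Rademacher prior the condition becomes scalar.

**Corollary 6 (Rademacher Spikes).** Under Assumptions 1–3, let $\mu$ be uniform on $\{\pm1\}$.

(a) In case (F), let $N$ be the difference of two independent $\mathrm{Poisson}(\nu/2)$ variables, independent of $g$. The parameters are admissible if and only if there are $f=f(g,N)$ and $h=h(\sigma)$ with

$$|f|\le\frac\ell{\sqrt q},\qquad \mathbb E\,Nf=\frac{\sqrt{\rho\nu}}{1-q},\qquad |h|\le1,\qquad \mathbb Eh=-\frac{\rho}{1-\rho},$$

such that

$$\max\big\{\ell_\gamma^2-\rho+(1-q)\mathbb Ef^2,\ (1-\rho)\mathbb Eh^2\big\}\le(1-q)^2(\mathbb E\,gf)^2+(1-\rho)^3(\mathbb E\,\sigma h)^2.$$

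(b) In case (V), no parameters with $\rho\ge1/2$ are admissible. For $\rho<1/2$, define $t_\rho$ and $\beta_*$ by

$$\mathbb P(\sigma\le t_\rho)=\frac1{2(1-\rho)},\qquad \beta_*(\rho)=\frac{3\pi}{\big[(1-\rho)(4-t_\rho^2)\big]^{3/2}}.$$

The parameters are admissible if and only if $\ell\ge1/\beta$ and $\ell_\gamma\le1/\beta_*(\rho)$. Hence some choice of $\ell,\gamma>0$ recovers $L$ in mean square if and only if $\beta>\beta_*(\rho)$.

The ridge enters these conditions only through $\ell_\gamma$, which tends to $\ell$ as $\gamma\to0$. In (a), the bound $\mathbb E|N|\le\nu$ forces $\ell\beta(1-q)\ge1$, so the dependence on the spike sparsity is genuine.

**Theorem 7 (Fixed Rank, Exact Recovery).** Under Assumptions 1 and 2, let $r$ be fixed, let $\mu$ be uniform on $\{\pm1\}$, and let $\gamma=0$. Suppose that

$$\frac{(\log n)^2}{n}\ll q\ll\frac1{\log n},\qquad \frac{k}{\sqrt d}\to\beta\in(0,\infty).$$

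(a) If $1/\beta<\ell<8/(3\pi)$, the program recovers $L$ exactly.

(b) If $\ell<1/\beta$ or $\ell>8/(3\pi)$, then w.h.p. $L$ is not a minimizer. If $\beta<3\pi/8$, then w.h.p. $L$ is not a minimizer for any $\lambda>0$.

## 4 Numerical Illustration

The following values come from the formula in Corollary 6(b), not from simulation.

| $\rho$ | $0^+$ | $0.246$ | $0.378$ | $0.450$ | $\to1/2$ |
|---|---|---|---|---|---|
| $\beta_*(\rho)$ | $1.18$ | $2.00$ | $3.70$ | $8.17$ | $\to\infty$ |

The first value is $3\pi/8$, in agreement with Theorem 7. The two inequalities on $\ell$ describe two ways to fail. If $\ell$ is too small, it is cheaper to move a spike into the sparse summand. If $\ell$ is too large, it is cheaper to move noise into the low-rank summand.

## 5 Future Directions

At proportional rank our certificate is accurate in Frobenius norm, and the ridge term turns this accuracy into an error bound. We expect that, for Rademacher spikes, ordinary PCP recovers $L$ exactly in the interior of the admissible region. A proof would need control of every entry and every eigenvalue of the certificate. It would also be interesting to know which efficient methods succeed outside that region when $r\asymp n$.

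## 6 Preliminary Lemmas

Assumptions 1–3 are in force in Sections 6.1–6.4.

### 6.1 Diagrams

A *diagram* is a multigraph with a left root and a right root. Its edges are of two types.

- A *noise edge* is labelled by a centered function $h$ of $\omega$.
- A *link* is labelled by functions $f,f'$, one at each end. We identify it with the kernel $f\otimes f'$.

All labels have finite moments of every order. We allow only the diagrams generated by these rules.

1. A single edge is a *block*.
2. Two or more blocks glued in series form a *chain*.
3. Two or more *pieces* glued in parallel form a block. Each piece is a chain or a single edge, and at most one piece is a noise edge.

In case (V) we omit rule 3 and use only the noise label $h_0(w)=(\ell\operatorname{sgn}w+\gamma w)/\ell_\gamma$.

Two properties follow by induction.

**(D1)** No inner vertex of a block separates its roots. No edge does either, unless the block is a single edge.

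**(D2)** Every vertex lies on a simple path between the roots. Hence a diagram stays connected when one root is deleted, and a chain stays connected when both are deleted.

Put $\bar f(i,a)=b_{ia}f(\tilde v_{ia})-p\int f\,d\mu$. A diagram $\alpha$ with $v$ vertices defines a matrix $\alpha_n$ with zero diagonal and off-diagonal entries

$$\alpha_n(i,j)=n^{-(v-1)/2}\sum_\iota\ \prod_{\text{noise }uw}\frac{h(\omega_{\iota(u)\iota(w)})}{\sqrt q}\prod_{\text{links }e=uw}\frac{\sqrt n}{k}\,\bar f(\iota(u),\iota(e))\,\bar f'(\iota(w),\iota(e)).$$

Here $\iota$ maps the vertices injectively to rows in $[n]$, with the roots sent to $i$ and $j$. It also maps the links injectively to spike indices in $[r]$.

We call the entries $\omega_{ij}$ and the pairs $(b_{ia},\tilde v_{ia})$ *variables*, and refer to the latter as $(i,a)$. Each summand is a product of centered functions of distinct independent variables. For $m\ge2$,

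$$\mathbb E\prod_{j=1}^m\bar f_j(i,a)=p\int\prod_{j=1}^m f_j\,d\mu+O(p^2).$$

Therefore $\langle\alpha,\alpha'\rangle:=\lim n^{-1}\mathbb E\operatorname{tr}(\alpha_n\alpha_n'^T)$ exists. It is a sum over isomorphisms that preserve roots and edge types. Each isomorphism contributes $q^{-1}\mathbb E\,hh'$ for a matched pair of noise edges and $\rho\langle\phi,\phi'\rangle_{L^2}$ for a matched pair of links.

Let $\mathcal H$ be the resulting Hilbert space. It splits orthogonally as

$$\mathcal H=\mathcal L\oplus\mathcal S\oplus\mathcal G,$$

where $\mathcal L$ is spanned by single links, $\mathcal S$ by all other blocks, and $\mathcal G$ by chains. Exchanging the roots defines a transposition on $\mathcal H$.

Adjoin orthonormal vectors $I$ and $J$. Here $I_n$ is the identity, and $J_n$ has zero diagonal and off-diagonal entries $n^{-1/2}$. Every finite linear combination $Y$ of $I$, $J$ and diagrams satisfies $\|Y_n\|_{(n)}\to\|Y\|$.

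### 6.2 Entries of Diagrams

Assume (F). Let $(g(\chi))_{\chi\in\mathcal G}$ be an isonormal Gaussian process independent of $(\Pi,\omega)$. Map $J$ to $1$. Map a diagram whose parallel pieces are a noise edge $h$, links $\phi_1,\dots,\phi_j$ and chains $\chi_1,\dots,\chi_l$ to

$$q^{-1/2}h(\omega)\cdot(\rho/\nu)^{j/2}\,\mathrm I_j(\phi_1\otimes\cdots\otimes\phi_j)\cdot{:}g(\chi_1)\cdots g(\chi_l){:}. \tag{5}$$

Here $\mathrm I_j$ is the multiple Poisson integral and the colons denote the Wick product. Absent factors are omitted, and a chain or single edge counts as one piece.

By (D2), an isomorphism of diagrams permutes their pieces, so (5) preserves inner products. By the Gaussian and Poisson chaos expansions [Jan97, LP18], it extends to a unitary map

$$\mathbb RJ\oplus\mathcal H\ \cong\ L^2(g(\cdot),\Pi,\omega).$$

Under this identification, $\phi\in\mathcal L$ becomes $\xi(\phi)$ and $\chi\in\mathcal G$ becomes $g(\chi)$. Transposition is induced by a measure-preserving map that fixes $\omega$: it reverses chains and swaps the coordinates of the points of $\Pi$.

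**Lemma 8.** Let $Y$ be a finite combination of $J$ and diagrams with bounded labels. Then $\sqrt n\,Y_n(1,2)$ converges to $Y$ in law and in moments. The convergence in law holds jointly with any finitely many measurable functions of $\omega_{12}$.

**Proof.** Expand a mixed moment of entries $\sqrt n\,\alpha_n(1,2)$ and a bounded function of $\omega_{12}$. Group the terms by the pattern of coincidences among their indices. Every variable other than $\omega_{12}$ must occur at least twice.

Since $p\asymp n^{-1/2}$, a spike index attached to $m\ge2$ distinct rows contributes $O(rp^m)=O(n^{1-m/2})$. A row other than $1,2$ must be used by some number $m\geq2$ of the diagrams, and it also contributes $O(n^{1-m/2})$. So a pattern survives only if every spike index is attached to exactly two rows and every row other than $1,2$ is used exactly twice.

Suppose that two chain pieces share such a row. Each edge of one piece at that row is then repeated in the other, with the same endpoints. By (D2), the two pieces are matched by an isomorphism. Thus the chain pieces are paired, and no pair lies within one diagram.

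The links that join the roots are partitioned by their spike indices. Each group has at least two members and at most one from each diagram. A group of $m$ links contributes $(\rho/\nu)^{m/2}\,\nu\int\prod\phi\,d\mu^{\otimes2}$ in the limit.

These are the moment formulas for Wick products and multiple Poisson integrals [Jan97, Ch. 3; LP18, Ch. 12]. Hence all mixed moments converge to those of (5).

Chains, single links and bounded functions of $\omega_{12}$ therefore converge jointly in law, since their limits have exponential moments. Each variable (5) is a polynomial in such limits. By moment convergence, the corresponding diagram entry differs from the same polynomial by $o(1)$ in $L^2$. This proves convergence in law. Unbounded functions of $\omega_{12}$ are handled by composing with $\arctan$. ∎

### 6.3 Traces of Diagrams

By (D1), an isomorphism of chains matches their blocks in order. With $\mathcal B=\mathcal L\oplus\mathcal S$, we therefore have the full Fock space

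$$\mathbb RI\oplus\mathcal H=\bigoplus_{m\ge0}\mathcal B^{\otimes m}.$$

For $\alpha\in\mathcal B$, define a bounded operator acting on the right by $IT_\alpha=\alpha$ and

$$(y\otimes x)T_\alpha=y\otimes x\otimes\alpha+\langle x,\alpha^T\rangle\,y+y\otimes(x\circ\alpha),\qquad x\in\mathcal B. \tag{6}$$

Here $x\circ\alpha$ is the composition of the $\mathcal L$-components. One checks that $T_\alpha^*=T_{\alpha^T}$.

**Lemma 9.** If $\chi$ is a diagram or $I$, and $\alpha_1,\dots,\alpha_m$ are blocks, then

$$n^{-1}\mathbb E\operatorname{tr}\big(\chi_n(\alpha_1)_n\cdots(\alpha_m)_n\big)\to\langle\chi T_{\alpha_1}\cdots T_{\alpha_m},I\rangle.$$

**Proof.** Split $\chi$ into its blocks. The trace then runs over a cycle of blocks, which we renumber $\alpha_1,\dots,\alpha_m$. The blocks of $\chi$ must be jointly indexed injectively. Expand and group by pattern as before. Every variable must occur at least twice.

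*Counting in case (F).* Call a row, spike index or variable of $\alpha_t$

- *old* if it occurs in an earlier block,
- *due* if it occurs in a later block,
- *middle* if it is both old and due.

Declare the base row, where the cycle starts and ends, to be always middle. The left root of $\alpha_t$ is old and its right root is due. Every variable is old or due, and it passes these properties to its indices.

Each row other than the base, and each spike index, contributes a factor $O(n)$. Each distinct variable $(i,a)$ contributes $O(n^{-1/2})$, and each noise variable contributes $O(1)$. The base row cancels the factor $n^{-1}$.

Split every factor evenly between its first and last occurrence. Including its normalization, block $t$ then receives $O(n^{(1-c_t)/2})$, where

$$c_t=\#\{\text{middle rows}\}+\sum_{\text{links }e}c(e).$$

Here $c(e)=0$ if the spike index of $e$ is not middle. Otherwise $c(e)$ is half the number of variables of $e$ that are not middle.

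Suppose that $\alpha_t$ has no middle row. Then every path between its roots contains an edge from an old row to a due row. Such an edge is a link whose spike index is middle and whose variables are not, so $c(e)=1$. Thus $c_t\ge1$ always, and only patterns with all $c_t=1$ survive.

If $c_t=1$ and no row is middle, then one link separates the roots. By (D1), $\alpha_t$ is that link. Call this step a *continuation*.

Otherwise exactly one row is middle and every $c(e)$ vanishes. A middle noise variable, or a middle spike index with $c(e)=0$, would force two middle rows. So each edge is either old or due, not both, and its two endpoints share that property. By (D1), the middle row is a root. By (D2), there are two possibilities.

- It is the left root, and everything else in $\alpha_t$ occurs for the first time. Call this an *opening*.
- It is the right root, and everything else occurs for the last time. Call this a *closing*.

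*The surviving patterns.* We claim that after each step, the variables that have occurred and are still due form an injectively indexed series of blocks. This *stack* leads from the base row to the current row. We check the three moves.

An opening puts $\alpha_t$ on top of the stack.

In a continuation the current row occurs for the last time, so the top block has only one edge at that row. The top block is therefore a single link with the same spike index as $\alpha_t$. The step moves its upper end to a new row.

In a closing, let $w$ be the right root of $\alpha_t$. Every edge of $\alpha_t$ belongs to the stack. Every stack edge at a row of $\alpha_t$ other than $w$ belongs to $\alpha_t$. So $w$ is the base row or separates it from the current row. By (D1) and (D2), $\alpha_t$ is the part of the stack above $w$, and this part is one block. The step removes the top block.

Conversely, each sequence of moves that ends with an empty stack, together with an isomorphism at each closing, determines one surviving pattern. In it every variable occurs exactly twice. A continuation composes two kernels, with factor $np/k=1$. Summing a closing over isomorphisms gives the inner product with $\alpha_t^T$. The three moves thus give the three terms of (6). Finally, the injectivity condition says exactly that the blocks of $\chi$ are openings.

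*Case (V).* Each term is a closed walk on $[n]\sqcup[r]$. Its steps carry factors $h_0(\omega_{ij})/\sqrt d$ and $\bar f(i,a)/\sqrt k$, whose $j$-th absolute moments are

$$O(n^{-1}d^{1-j/2})\quad\text{and}\quad O(n^{-1}k^{1-j/2}),\qquad j\ge2. \tag{7}$$

Since $d,k\to\infty$, only walks that traverse each edge of a tree exactly twice survive, as in Wigner's theorem. These are precisely the sequences of the three moves above. ∎

Let $\mathcal M$ be the von Neumann algebra generated by the $T_\alpha$, and put $\tau(Q)=\langle IQ,I\rangle$. By Lemma 9, $\tau$ is a trace. Induction on the length of a chain shows that every finite combination $Y$ of $I$ and diagrams equals $IQ$ for a polynomial $Q$ in the $T_\alpha$. Hence

$$\mathbb RI\oplus\mathcal H\ \cong\ L^2(\mathcal M,\tau).$$

Let $Q_n$ be the same polynomial in the block matrices. Expanding the square with Lemma 9 gives

$$\|Q_n-Y_n\|_{(n)}\to0. \tag{8}$$

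In particular, transposition corresponds to the adjoint.

For any symmetric unit vector $z\in\mathcal S$, the operators $T_z$ and $(T_\phi)_{\phi\in\mathcal L}$ are the standard Fock realization of $s$ and $(\eta(\phi))$ [GSS92]. They generate a copy of $\mathcal A$ whose $L^2$ space is the Fock space over $\mathcal L\oplus\mathbb Rz$. The projection $\mathsf P$ is common to all these copies.

### 6.4 Limits of the Subdifferentials

Let $P$ be the projection onto the range of $V$, and put $P^\perp=I_n-P$. We have $\partial\Phi(L)=\mathcal K_n-\mathcal C_n$, where the two sets of symmetric matrices are

$$\mathcal K_n=\{Y:\|Y\|\le1,\ YP=P\},\qquad \mathcal C_n=\{Y:\sqrt n\,Y_{ij}\in\mathcal I(\omega_{ij})\text{ for all }i,j\}.$$

Put $L_0=VV^T/k$ and $\delta=(1-\sqrt\rho)^2/2$. Let $P'$ be the spectral projection of $L_0$ onto $[\delta,\infty)$, and define $\mathcal K_n'$ using $P'$ in place of $P$.

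The limiting sets are

$$\mathbf K=\{G\in\mathcal M:G=G^*,\ \|G\|\le1,\ G\mathsf P=\mathsf P\}\subset\mathbb RI\oplus\mathcal H$$

and, in case (F),

$$\mathbf C=\{F\in\mathbb RJ\oplus\mathcal H:F\in\mathcal I(\omega)\text{ a.s.}\}.$$

Both are closed, bounded and convex, hence weakly compact.

**Lemma 10.** Let $Y$ be a symmetric finite combination of $I$, $J$ and diagrams.

(a) We have $n^{-1}\mathbb E\Psi_{\mathcal K_n'}(Y_n)\to\Psi_{\mathbf K}(Y)$. If $Y\in\mathcal H$, then also $n^{-1}\mathbb E\operatorname{dist}(Y_n,\mathcal K_n)^2\to\operatorname{dist}(Y,\mathbf K)^2$.

(b) In case (F), if the labels are bounded, both statements hold with $\mathcal C_n$ and $\mathbf C$.

**Proof.** (a) The matrix $L_0$ equals $(\phi_0)_n$ plus a diagonal matrix whose entries converge to $\rho$ in every $L^m$. So its mixed moments with blocks converge to those of $\rho+\eta(\phi_0)$.

The Marchenko–Pastur law has no mass near $\delta$. Hence $P'$ is approximated by polynomials in $L_0$ in each norm $(n^{-1}\mathbb E\operatorname{tr}|\cdot|^m)^{1/m}$, and the same polynomials approximate $\mathsf P$. They also approximate $P$, because $P'\preceq P$, $\operatorname{rank}P\le r$ and $n^{-1}\mathbb E\operatorname{tr}P'\to\rho$.

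We may discard $J_n$, whose nuclear norm is $O(\sqrt n)$. By (8), we may replace $Y_n$ by a self-adjoint polynomial in blocks. With $Y^\perp=P^\perp YP^\perp$,

$$\Psi_{\mathcal K_n}(Y)=\operatorname{tr}PY+\operatorname{tr}|Y^\perp|,$$

$$\operatorname{dist}(Y,\mathcal K_n)^2=\|Y-P-Y^\perp\|_F^2+\operatorname{tr}(|Y^\perp|-1)_+^2.$$

The same formulas hold for $P'$ and in $\mathcal M$. By the Hölder and Hoffman–Wielandt inequalities, replacing the projection by a polynomial changes the normalized expectations by an arbitrarily small amount. For polynomials, the claim follows from convergence of moments to a compactly supported law.

(b) Both quantities are sums over entries. The diagonal contributes $O(\lambda)=o(1)$ after normalization. Apply Lemma 8, jointly with the endpoints of $\mathcal I(\omega_{12})$. ∎

### 6.5 Functions of a Sparse Wigner Matrix

This subsection assumes the hypotheses of Theorem 7. Let $H=\operatorname{sgn}(\omega)/\sqrt d$. Since $d\gg\log n$, we have $\|H\|\to2$ in probability and $\mathbb E\|H\|=O(1)$ [BBK20]. W.h.p. every row of $H$ has $(1+o(1))d$ nonzero entries.

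**Lemma 11.** Let $f$ be a finite linear combination of functions $(x-z)^{-1}$ with $z\ge10$. Then w.h.p., uniformly in $i\ne j$,

$$f(H)_{ii}=\mathbb Ef(\sigma)+o(1),\qquad f(H)_{ij}=\mathbb E[\sigma f(\sigma)]\,H_{ij}+o(d^{-1/2}).$$

**Proof.** Fix $z\geq10$ and work on the event $\|H\|\le3$. Let $R=(H-z)^{-1}$, and let $R^{(i)}$ be the resolvent with row and column $i$ deleted. Both have norm at most $1/7$, and $|R_{ii}|\ge(z+3)^{-1}$. Put $\Lambda=\max_{i\ne j}|R_{ij}|$. We use the identities

$$R_{ij}=-R_{ii}\sum_{l\ne i}H_{il}R^{(i)}_{lj},\qquad R^{(i)}_{lj}=R_{lj}-\frac{R_{li}R_{ij}}{R_{ii}}.$$

The second gives $|R^{(i)}_{lj}|\le C\Lambda$ for $l\ne j$. Bernstein's inequality, conditionally on $R^{(i)}$, then gives w.h.p. for all $i\ne j$

$$\Big|\sum_{l\ne i,j}H_{il}R^{(i)}_{lj}\Big|\le C\Big(\sqrt{\frac{\log n}{n}}+\Lambda\frac{\log n}{\sqrt d}\Big)=o(d^{-1/2})+o(\Lambda).$$

It follows that $\Lambda=O(d^{-1/2})$, and then that $R_{ij}=-R_{ii}R_{jj}H_{ij}+o(d^{-1/2})$. Consequently

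$$1+zR_{ii}=\sum_jH_{ij}R_{ji}=-R_{ii}\sum_jH_{ij}^2R_{jj}+o(1).$$

The number $m=\mathbb E(\sigma-z)^{-1}$ satisfies $1+zm=-m^2$. Subtracting yields

$$z\max_i|R_{ii}-m|\le\tfrac27\max_i|R_{ii}-m|+o(1),$$

so $R_{ii}=m+o(1)$. Since $\mathbb E[\sigma(\sigma-z)^{-1}]=-m^2$, both claims follow. ∎

These functions are dense in $C[-3,3]$, because a measure annihilating them has identically vanishing Stieltjes transform.

## 7 Proofs of Main Results

### 7.1 Certificate or Descent Direction

**Proposition 12.** Under Assumptions 1–3:

(a) If the parameters are admissible, then $n^{-1}\mathbb E\operatorname{dist}(\mathcal K_n,\mathcal C_n)^2\to0$.

(b) If they are not, there are symmetric random matrices $Z_n$ with $\|Z_n\|_{(n)}=O(1)$ and

$$\limsup_n\ n^{-1}\mathbb E\big[\Psi_{\mathcal K'_n}(Z_n)+\Psi_{\mathcal C_n}(-Z_n)\big]<0.$$

**Proof in case (F).** If $\mathbf K$ and $\mathbf C$ are disjoint, weak compactness gives a vector $Z$ with

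$$\Psi_{\mathbf K}(Z)+\Psi_{\mathbf C}(-Z)<0. \tag{9}$$

Both sets are invariant under transposition, so $Z$ may be taken symmetric. We show that the parameters are admissible exactly when $\mathbf K\cap\mathbf C\ne\emptyset$.

*Intersection implies admissibility.* Let $Y\in\mathbf K\cap\mathbf C$. Then $Y$ is a symmetric element of $\mathcal H$, and we can write

$$Y=\phi+c_g\chi+c_sz$$

with $\phi\in\mathcal L$ and symmetric unit vectors $\chi\in\mathcal G$, $z\in\mathcal S$.

Let $F=\mathbb E[Y\mid g(\chi),\Pi,\omega]$. Let $G$ be the trace-preserving conditional expectation of $Y$ onto the copy of $\mathcal A$ determined by $z$. These are profiles with kernel $\phi$, and they satisfy $\mathbb E\,gF=c_g$ and $\tau(sG)=c_s$. Their squared norms are at most

$$\|Y\|^2=\rho\|\phi\|_{L^2}^2+c_g^2+c_s^2.$$

This is (3).

*Admissibility implies intersection.* Let $F,G,\phi$ satisfy (3). Put $c_g=\mathbb E\,gF$ and $c_s=\tau(sG)$. By flipping the signs of $g$ and $s$, we may assume $c_g,c_s\ge0$.

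For a unit vector $\chi\in\mathcal G$, substitute $g(\chi)$ for $g$ in $F$. The result lies in $\mathbf C$. It is centered, its $\mathcal L$-component is $\phi$, and its $\mathcal G$-component is $c_g\chi$. By (3) it has the form

$$F_\chi=\phi+c_g\chi+R,\qquad R\in\mathcal S,\quad\|R\|\le c_s.$$

For a symmetric unit vector $z\in\mathcal S$, substitute $T_z$ for $s$ in $G$. The result lies in $\mathbf K$ and in the Fock space over $\mathcal L\oplus\mathbb Rz$. By (3) it has the form

$$G_z=\phi+c_sz+R',\qquad R'\in\mathcal G,\quad\|R'\|\le c_g.$$

Now take any symmetric $Z$, with components $Z_{\mathcal S}$ and $Z_{\mathcal G}$. Choose $z$ in the direction of $Z_{\mathcal S}$ and $\chi$ in the direction of $-Z_{\mathcal G}$, arbitrarily if a component vanishes. Then

$$\langle Z,G_z-F_\chi\rangle=\big(c_s\|Z_{\mathcal S}\|-\langle Z_{\mathcal S},R\rangle\big)+\big(c_g\|Z_{\mathcal G}\|+\langle Z_{\mathcal G},R'\rangle\big)\ge0.$$

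So no $Z$ satisfies (9), and the two sets intersect.

*Return to finite $n$.* For (a), approximate a point of $\mathbf K\cap\mathbf C$ by symmetric finite combinations with bounded labels, and apply Lemma 10. For (b), approximate the vector in (9) in the same way. This preserves (9), because support functions of bounded sets are Lipschitz. Then apply Lemma 10 again. ∎

**Proof in case (V).** Here $\mathcal S=\mathbb Rs$, where $s$ is the noise edge labelled $h_0$. Its matrix is $\Sigma/\ell_\gamma$, with $\Sigma=\lambda\operatorname{sgn}S+\gamma S$. Put

$$\mathbf C_0=\{\phi+\ell_\gamma s+R:\ \|\phi\|_{L^\infty}\le\ell\beta,\ R\in\mathcal G\}.$$

Mixing a profile with its image under $s\mapsto-s$ lowers $\tau(sG)$ without changing the kernel. So admissibility is equivalent to $\mathbf K\cap\mathbf C_0\ne\emptyset$.

We need two estimates. Note that $rp^2\asymp q\to0$ and $p\to0$.

First, let $\phi$ be a bounded kernel of finite rank. Define the uncentered link matrix, with zero diagonal, by

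$$M^\phi_{ij}=\frac1k\sum_ab_{ia}b_{ja}\,\phi(\tilde v_{ia},\tilde v_{ja}).$$

Expanding the centering gives $\|M^\phi-\phi_n\|_{(n)}^2=O(p+q)$. The pairs $(i,j)$ that lie in two or more spikes contribute $O(rp^2)$ to $\|M^\phi\|_{(n)}^2$. By independence, the pairs in $\Omega$ contribute $O(q)$.

Second, every finite combination $R$ of chains satisfies

$$n^{-1}\sum_{i,j}\mathbb ER_n(i,j)^4=O(n^{-1}+d^{-2})=o(d^{-1}). \tag{10}$$

To see this, expand the fourth moment of one chain entry into four self-avoiding paths on $[n]\sqcup[r]$, and use (7). If their union contains a cycle, the pattern contributes $O(n^{-2})$. Otherwise the four paths coincide. Since $k^2\asymp d$, a chain of $m\ge2$ blocks then contributes $O(n^{-1}d^{-m})$.

(a) Approximate a point of $\mathbf K\cap\mathbf C_0$ by a symmetric finite combination $Y=\phi+\ell_\gamma s+R\in\mathbf C_0$. The bound on $\phi$ is preserved by averaging over a finite product partition. By Lemma 10(a), it suffices to show that $\Sigma+M^\phi+R_n$ is within $o(1)$ of $\mathcal C_n$ in $\|\cdot\|_{(n)}$.

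The expected number of pairs that lie in $\Omega$ or in a common spike is $O(nd)$. By (10) and Cauchy–Schwarz, $R_n$ is negligible on these pairs. By (10) again, its entries larger than $\lambda$ are negligible everywhere.

Delete all these parts of $R_n$. Also delete $M^\phi$ on $\Omega$ and on pairs lying in two or more spikes. The remaining matrix equals $\Sigma$ on $\Omega$. Elsewhere its entries are at most $\max\{\lambda,\ell\beta/k\}=(1+o(1))\lambda$ in absolute value. Shrinking those entries by a factor $1-o(1)$ puts the matrix in $\mathcal C_n$.

(b) Strictly separate the weakly compact set $\mathbf K$ from the closed convex set $\mathbf C_0$ by a symmetric vector $Z$. Since $\mathbf C_0$ is invariant under translation by $\mathcal G$, we have $Z=cI+ts+\psi$ with $\psi\in\mathcal L$. The separation reads

$$\Psi_{\mathbf K}(Z)-t\ell_\gamma+\rho\ell\beta\|\psi\|_{L^1}<0.$$

By continuity, we may take $\psi$ bounded and of finite rank. Set $Z_n=cI_n+t\Sigma/\ell_\gamma+M^\psi$. Lemma 10(a) gives $n^{-1}\mathbb E\Psi_{\mathcal K_n'}(Z_n)\to\Psi_{\mathbf K}(Z)$. Since $\mathbb E\langle\Sigma,M^\psi\rangle=0$,

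$$n^{-1}\mathbb E\Psi_{\mathcal C_n}(-Z_n)\le-t\ell_\gamma+\frac\lambda n\mathbb E\|M^\psi\|_1+o(1)\le-t\ell_\gamma+\rho\ell\beta\|\psi\|_{L^1}+o(1).\qquad∎$$

### 7.2 Mean-Square Recovery Proof

**Proof of Theorem 5.** (a) The first claim is Proposition 12(a). If $\gamma>0$, then $\Phi$ is $\gamma$-strongly convex, so $\gamma\|\hat L-L\|_F\le\operatorname{dist}(0,\partial\Phi(L))$.

(b) We show that a short step in the direction $Z_n$ of Proposition 12(b) lowers $\Phi$ by order $n$.

*The nuclear norm.* We have $L\succeq\kappa P'$ with $\kappa=\theta_-\delta$. Let $Y$ be a symmetric contraction, and put

$$u=\operatorname{tr}P'(I_n-Y),\qquad Y_0=P'+P'^\perp YP'^\perp\in\mathcal K_n'.$$

Then $\operatorname{tr}YL\le\|L\|_*-\kappa u$. Since $(I_n-Y)^2\preceq2(I_n-Y)$, we also have $\|Y-Y_0\|_F^2\le4u$. Maximizing $\operatorname{tr}Y(L+Z)$ over $Y$ gives

$$\|L+Z\|_*\le\|L\|_*+\Psi_{\mathcal K'_n}(Z)+\kappa^{-1}\|Z\|_F^2.$$

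*The entrywise terms.* Write $Z=Z_n$. For $t>0$, let $N_t$ count the entries of $\Omega$ with $t|Z_{ij}|>|S_{ij}|$. Then

$$\Phi(L+tZ)-\Phi(L)\le t\big[\Psi_{\mathcal K'_n}(Z)+\Psi_{\mathcal C_n}(-Z)\big]+Ct^2\|Z\|_F^2+2t\lambda\|Z\|_F\sqrt{N_t}.$$

An entry counted by $N_t$ has $0<|\omega_{ij}|\le\sqrt t$ or $dZ_{ij}^2>1/t$. Hence

$$\mathbb EN_t\le nd\,\big(\mathbb P(|W_{12}|\le\sqrt t)+Ct\big).$$

Since $W_{12}$ has no atom at zero, a small fixed $t$ gives $\mathbb E[\Phi(L)-\min\Phi]\ge c'n$ for large $n$.

*Concentration.* As a function of $X$, the value $\min\Phi$ is $1$-Lipschitz for the nuclear norm. The Efron–Stein inequality, applied to the columns of $V$ and the entries of $\omega$, gives

$$\operatorname{Var}(\min\Phi)=O(r+n^2q/d)=O(n).$$

The value $\Phi(L)$ is a sum of independent terms with total variance $O(n)$. So w.h.p. $\Phi(L)-\min\Phi\ge c'n/2$.

Finally, $P-\lambda\operatorname{sgn}S-\gamma S$ belongs to $\partial\Phi(L)$ and w.h.p. has Frobenius norm $O(\sqrt n)$. Therefore $\Phi(L)-\Phi(\hat L)\le C\sqrt n\,\|\hat L-L\|_F$, which proves the claim. ∎

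### 7.3 Exact Recovery Proof

**Proof of Theorem 7.** Recall that $\mathbb E|\sigma|=8/(3\pi)$. All statements below hold w.h.p., and the $o(1)$ terms can be taken deterministic.

*Failure.* Let $v_1$ be the first column of $V$. Removing its spike from $L$ changes $\Phi$ by at most

$$\frac{\theta_1}{k}\big(-\|v_1\|_2^2+\lambda\|v_1\|_1^2\big)=\theta_1(1+o(1))\big(\lambda k(1+o(1))-1\big).$$

Adding $tH$ to $L$, with $t>0$ small enough that no sign of $S$ changes, changes $\Phi$ by at most

$$t\big(\|H\|_*-\lambda\|H\|_1\big)=tn\Big(\frac8{3\pi}+o(1)-(1+o(1))\lambda\sqrt d\Big).$$

Here we used the semicircle law, which follows from Lemma 11. These two bounds prove the first part of (b). If $\beta<3\pi/8$, one of them is negative for every $\lambda>0$.

*A certificate for the noise.* Suppose that $1/\beta<\ell<8/(3\pi)$, and fix a small $\epsilon>0$. Approximate a multiple of the sign function by a continuous odd function, and that function by an $f$ as in Lemma 11. After rescaling,

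$$\sup_{[-3,3]}|f|\le1-3\epsilon,\qquad |\mathbb Ef(\sigma)|\le\epsilon,\qquad \mathbb E\,\sigma f(\sigma)=\ell.$$

Let $Y^0$ be $f(H)$ with its diagonal removed. By Lemma 11,

$$\|Y^0\|\le1-2\epsilon+o(1),\qquad \|Y^0-\lambda\operatorname{sgn}S\|_\infty=o(\lambda).$$

*Inserting the spikes.* Let $U$ be the union of the spike supports, so $|U|=O(k)$. Since $V^TV/k$ tends to the identity, $P=VV^T/k+o(1/k)$ entrywise. Also, $P$ is supported on $U\times U$.

Because $k\gg\log n$ and $p,q\to0$, every row has $o(k)$ noise entries with column in $U$. Moreover, only $o(k)$ coordinates lie in two spikes. Thus

$$\max_l\sum_i|P_{il}|=O(1),\qquad \max_{j,l}\sum_iA_{ij}|P_{il}|=o(1). \tag{11}$$

Let $E$ be the restriction of $P$ to the pairs that lie in $\Omega$ or in two spikes. Each row of $E$ has $o(k)$ nonzero entries, of size $O(1/k)$. So $\|E\|=o(1)$. Define

$$Y=P+P^\perp(Y^0-E)P^\perp.$$

Then $YP=P$ and $\|P^\perp YP^\perp\|\le1-\epsilon$.

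Within $U$, each column of $Y^0-E$ has $o(k)$ entries of size $O(\lambda)$, and its other entries are $o(\lambda)$. Hence $\|P(Y^0-E)\|_\infty=o(\lambda)$. By (11),

$$Y=P-E+\lambda\operatorname{sgn}S+o(\lambda)\quad\text{entrywise}.$$

The matrix $P-E$ vanishes on $\Omega$. Its entries are at most $(1+o(1))/k\le(1-2\epsilon)\lambda$ in absolute value.

For symmetric $Z$, write $Z^\perp=P^\perp ZP^\perp$, and let $Z_\Omega$ and $Z_{\Omega^c}$ be its restrictions. The subgradient inequalities give

$$\Phi(L+Z)-\Phi(L)\ge\epsilon\|Z^\perp\|_*+\epsilon\lambda\|Z_{\Omega^c}\|_1-\zeta_n\lambda\|Z_\Omega\|_1,\qquad \zeta_n\to0. \tag{12}$$

*Absorbing the last term.* Symmetrization and the contraction principle [LT91, Thm. 4.12] give

$$\mathbb E\sup_{M=M^T,\ \|M\|_*\le1}\ \sum_{i\ne j}(A_{ij}-q)|M_{ij}|\le C\sqrt d\,\mathbb E\|H\|=O(\sqrt d).$$

Choose $K_n\to\infty$ with $K_n\zeta_n\to0$. By Markov's inequality, every symmetric $M$ satisfies

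$$\|M_\Omega\|_1\le q\|M\|_1+K_n\sqrt d\,\|M\|_*.$$

Apply this to $M=Z^\perp$. By (11), $\|Z^\perp\|_1\le C\|Z\|_1$. Also by (11), the matrix $Z-Z^\perp=PZ+ZP-PZP$ has $\ell_1$ norm $o(\|Z\|_1)$ on $\Omega$. Rearranging,

$$\lambda\|Z_\Omega\|_1\le2\ell K_n\|Z^\perp\|_*+\lambda\|Z_{\Omega^c}\|_1. \tag{13}$$

Substituting in (12) gives

$$\Phi(L+Z)-\Phi(L)\ge\frac\epsilon2\big(\|Z^\perp\|_*+\lambda\|Z_{\Omega^c}\|_1\big).$$

By (13), the right side vanishes only when $Z=0$. ∎

## References

- **[ALMT14]** D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
- **[AMP16]** K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
- **[BBK20]** F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Stat.* 56, 2020.
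- **[Che15]** Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory* 61, 2015.
- **[CLMW11]** E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.
- **[CPTX26]** S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
- **[CSPW11]** V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 2011.
- **[DFW26a]** I. Dumitriu, JD Flynn, Z. Wang. BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832.
- **[DFW26b]** I. Dumitriu, JD Flynn, Z. Wang. Distinguishability and recovery for a doubly sparse spiked Wigner model. arXiv:2610.23033.
- **[GSS92]** P. Glockner, M. Schürmann, R. Speicher. Realization of free white noises. *Arch. Math.* 58, 1992.
- **[HKZ11]** D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory* 57, 2011.
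- **[Jan97]** S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- **[JP24]** C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.
- **[LP18]** G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2018.
- **[LT91]** M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- **[MT14]** M. McCoy, J. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.* 14, 2014.
- **[NS06]** A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge, 2006.
- **[PX26]** A. Potechin, J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.
- **[ZCCZ12]** H. Zhang, J.-F. Cai, L. Cheng, J. Zhu. Strongly convex programming for exact matrix completion and robust principal component analysis. *Inverse Probl. Imaging* 6, 2012.

## A Appendix: Reduction for Rademacher Spikes

**Proof of Corollary 6.** Here $\mathcal L$ has the orthonormal basis $1,x,y,\phi_0$.

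*The spectral side.* Let $G$ be a spectral profile with kernel $\phi$. Since $G\mathsf P=\mathsf P$ and $\tau(G)=0$, we have $\tau(G\eta(\phi_0))=\rho$. That is, $\langle\phi,\phi_0\rangle_{L^2}=1$.

Since $\phi_0\circ\phi_0=\phi_0$, the algebra $\mathcal A_0$ generated by $s$ and $\eta(\phi_0)$ corresponds to the Fock space over $s$ and $\phi_0$. So every spectral profile in $\mathcal A_0$ has kernel exactly $\phi_0$.

By free compression [NS06, Lecture 14], $\sigma=(1-\rho)^{-1/2}\mathsf P^\perp s\mathsf P^\perp$ is standard semicircular for the normalized trace of the corner $\mathsf P^\perp\mathcal A\mathsf P^\perp$. Take $h(\sigma)$ in this corner. Then $G_h=\mathsf P+h(\sigma)$ is a spectral profile exactly when $|h|\le1$ and $\mathbb Eh=-\rho/(1-\rho)$. It satisfies

$$\tau(G_h^2)=\rho+(1-\rho)\mathbb Eh^2,\qquad \tau(sG_h)=(1-\rho)^{3/2}\,\mathbb E\,\sigma h.$$

Take the conditional expectation of $G$ onto $\mathcal A_0$, and then onto the algebra generated by $\mathsf P$ and $\sigma$. This produces some $G_h$. Both steps preserve $c_s=\tau(sG)$, and neither increases the norm of the residual $G-\eta(\phi)-c_ss$.

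*Part (a).* With $c_g=\mathbb E\,gF$, condition (3) is equivalent to

$$\|F-\xi(\phi)-c_gg\|\le|c_s|,\qquad \|G-\eta(\phi)-c_ss\|\le|c_g|.$$

Put $N=\int\phi_0\,d\Pi$, which has the law stated in the corollary. Project $F$ onto the odd functions of $(g,N,\omega)$. This preserves the constraint $F\in\mathcal I(\omega)$, and it fixes $g$ and $\xi(\phi_0)=\sqrt{\rho/\nu}\,N$. By the sign symmetries of $\mu\otimes\mu$, it annihilates $\xi(1)$, $\xi(x)$ and $\xi(y)$.

We may therefore assume that $\phi=\phi_0$, that $G=G_h$, and that $F$ equals an odd function $f(g,N)$ on $\{\omega=0\}$. Then

$$\mathbb EF^2=\ell_\gamma^2+(1-q)\mathbb Ef^2,\qquad c_g=(1-q)\mathbb E\,gf.$$

The kernel condition reads $(1-q)\mathbb E\,Nf=\sqrt{\rho\nu}$. Substituting in (3) gives the stated inequality. Conversely, any $f$ as in the corollary may be replaced by its odd part, which defines an entry profile with kernel $\phi_0$.

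*Part (b).* The identity $\langle\phi,\phi_0\rangle_{L^2}=1$ gives $\|\phi\|_{L^\infty}\ge1$, with equality for $G_h$. It remains to maximize $\tau(sG_h)$.

For $\rho>1/2$ no $h$ is feasible. For $\rho=1/2$ only $h=-1$ is feasible, and it gives $\tau(sG_h)=0$. For $\rho<1/2$ the maximizer is $h=\operatorname{sgn}(\sigma-t_\rho)$, and

$$\mathbb E\,\sigma h=\frac1\pi\int_{t_\rho}^2x\sqrt{4-x^2}\,dx=\frac{(4-t_\rho^2)^{3/2}}{3\pi}.$$

So the maximum is $1/\beta_*(\rho)$, and (4) becomes the stated pair of inequalities. The last claim follows from Theorem 5, since $\ell_\gamma>\ell$ for $\gamma>0$ and $\ell_\gamma\to\ell$ as $\gamma\to0$. ∎
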